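# Comparison tests for adjacent-category time series under an unknown stationary coupling and their application to spruce budworm defoliation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the comparison of two adjacent-category autoregressions when the dependence between the series is only known to be stationary and ergodic. We show that the existing Wald test can fail under this assumption. We then determine which Gaussian local differences can be detected by a test that keeps its level over all such dependences. Suppose that two sites are in fact independent and equally informative, and that their parameters are scattered with a covariance equal to $\tau^2$ times that of the estimator. At every level, a valid test with average power above the level exists if and only if $\tau^2>1/(2\mathscr C)=0.92433\ldots$, where $\mathscr C$ is the Hörmander–Bernhardsson constant of Fourier analysis. Without stationarity the threshold is 1. We also prove that rejecting when two confidence regions are disjoint is uniformly most powerful among valid tests, up to an error that vanishes with the level. This test confirms a published difference between two defoliation sites in Québec.

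## 1 Introduction

Ordinal time series, such as yearly ratings of forest damage, are often recorded at several sites over the same period. One then wants to know whether the sites follow the same dynamics. A credible model may be available for each site while little is known about the dependence between them, since dispersal and unrecorded regional factors can link two sites at any lag.

Observation-driven models for a single categorical series are now well understood (Moysiadis and Fokianos, 2014; Truquet, 2020). Osse et al. (2023) introduced the adjacent-category autoregressive model (hereafter *ACAR*) and proposed a Wald test for the equality of two such models. Their test has an unusual feature: it specifies no joint model. The uniform noises that generate the two series may be independent, equal, antithetic or coupled in any other way, provided that noises and covariates are jointly stationary and ergodic.

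In this research, we ask how well two ACAR models can be compared under that assumption alone. The marginal models bound the variance of the difference between the estimators, so valid and consistent tests exist. Both series are fully observed, so one might also hope to learn the coupling and lose no power. We show that little can be learned, and we find the exact threshold below which no valid test beats a random decision. We then identify a test that is nearly optimal at small levels and apply it to the spruce budworm estimates of Osse et al. Related work is discussed in Section 3.1, and all proofs are in the Appendix.

## 2 Materials and methods

**Notations and conventions.** The Euclidean norm is $|\cdot|$. For a matrix, $\|\cdot\|$ is the largest singular value and $\|\cdot\|_*$ is the sum of the singular values. A *cosine polynomial of order $M$* is a function $W(x)=\sum_{|j|<M}w_je^{ijx}$ with real coefficients $w_j=w_{-j}$, and $\|W\|_1=(2\pi)^{-1}\int_{-\pi}^{\pi}|W|$.

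The Hörmander–Bernhardsson constant $\mathscr C$ is the smallest number such that $|f(0)|\le\mathscr C\int_{\mathbb R}|f|$ for every integrable entire function $f$ of exponential type at most $\pi$. Its value is $0.5409288219\ldots$ (Hörmander and Bernhardsson, 1993; Bondarenko et al., 2025). We set
$$\kappa=\frac1{2\mathscr C}=0.924336\ldots$$

### 2.1 General formulation

At one site, the response $Y_t\in\{0,\dots,K\}$ is generated from covariates $X_t\in\mathbb R^P$ and a noise $U_t$ by
$$Y_t=\min\{k:U_t<\pi_{0,t}+\dots+\pi_{k,t}\},\qquad \log\frac{\pi_{j,t}}{\pi_{j-1,t}}=\eta_{j,t}=\omega_j+\gamma^\top X_{t-1}+a^\top\overline Y_{t-1}+\beta_j\eta_{j,t-1},\tag{1}$$
for $1\le j\le K$, where $\overline Y_t=(\mathbf 1\{Y_t=k\})_{1\le k\le K}$. The parameter $\theta=(\omega,\gamma,a,\beta)$ has dimension $d=3K+P$. It lies in a compact set $\Theta$ on which $\max_j|\beta_j|<1$. We work with the unique stationary non-anticipative solution (Osse et al., 2023, Proposition 1).

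There are two sites, $i=1,2$. For a $q\times d$ matrix $R$ of rank $q$, the null hypothesis is $R\theta^{(1)}=R\theta^{(2)}$. This covers both the global comparison and the comparison of one coefficient. We fix a reference pair $(\theta_0^{(1)},\theta_0^{(2)})$ that satisfies the null hypothesis, and we assume the following throughout.

**A1.** The process $X=(X_t^{(1)},X_t^{(2)})_{t\in\mathbb Z}$ is stationary, ergodic and square integrable. For each $i$, the sequence $U^{(i)}$ is i.i.d. uniform on $[0,1]$ and independent of $X$.

**A2.** For each $i$, the point $\theta_0^{(i)}$ is interior to $\Theta$ and identifiable, and the Fisher information $J_i$ at this point is invertible.

**Couplings.** The law of $X$ is held fixed. A *coupling* is a stationary law of $(X,U^{(1)},U^{(2)})$ that satisfies A1. In the *independent coupling*, these three processes are independent.

### 2.2 Statistical inference

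The data are the responses and covariates of both sites at times $0,\dots,n$. Let $\hat\theta_n^{(i)}$ be the conditional maximum likelihood estimator at site $i$, and let $s_t^{(i)}$ be the stationary score at $\theta_0^{(i)}$. The usual expansion
$$\sqrt n\,(\hat\theta_n^{(i)}-\theta_0^{(i)})=J_i^{-1}n^{-1/2}\sum_{t=1}^ns_t^{(i)}+o_{\mathbb P}(1)\tag{2}$$
holds (Osse et al., 2023, Proposition 2; see also Lemma 2 below). We write $V_i=RJ_i^{-1}R^\top$, and $\hat V_i$ for its estimate based on the observed information.

The Wald statistic of Osse et al. is
$$T_n=n(\hat\theta_n^{(1)}-\hat\theta_n^{(2)})^\top R^\top(R\hat VR^\top)^{-1}R(\hat\theta_n^{(1)}-\hat\theta_n^{(2)}).$$
Here $\hat V$ estimates $J_1^{-1}+J_2^{-1}$ plus cross terms that are linear in $S=\mathbb E\,s_0^{(2)}s_0^{(1)\top}$. Their Proposition 4 contains two easily corrected slips: the cross terms need a minus sign, and the global test has $d$ degrees of freedom. A more serious difficulty remains. Each score is a martingale difference for the history of its own site, but the pair need not be one for the joint history.

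**Proposition 1.** *Suppose that $(X_t)$ is i.i.d., $\theta_0^{(1)}=\theta_0^{(2)}$ and $J_1=J_2$. For every $\varepsilon>0$ there is an ergodic coupling, not depending on $n$, such that $S=0$ and*
$$\limsup_{n\to\infty}\big|\mathbb P(T_n>x)-\mathbb P(2\chi_q^2>x)\big|\le\varepsilon\quad\text{for all }x.$$

For the 14 parameters of the budworm model, the corrected global test at nominal level 5% can therefore reject a true hypothesis with probability about 62%.

### 2.3 Detection threshold for comparison tests

For $h=(h_1,h_2)\in\mathbb R^{2d}$, let $\mathbb E_{h,\lambda}$ denote expectation under the coupling $\lambda$ and the parameters $\theta_0^{(i)}+h_i/\sqrt n$. The null hypothesis corresponds to $H=\{h:Rh_1=Rh_2\}$. A test is a sequence $(\phi_n)$ of functions of the data with values in $[0,1]$. We call it *valid* at level $\alpha\in(0,1)$ if
$$\limsup_{n\to\infty}\ \sup_\lambda\ \mathbb E_{h,\lambda}\phi_n\le\alpha\quad\text{for all }h\in H.\tag{3}$$
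Restricting the supremum to ergodic couplings does not change it. Indeed, each $(X,U^{(i)})$ is ergodic, so almost every ergodic component of a coupling is a coupling.

To measure the cost of validity, we evaluate power under the independent coupling. We denote this power by $\Pi_n(h)$, and set it to zero if a parameter leaves $\Theta$.

Differences between sites are described by a centered Gaussian random effect $\delta=(\delta_1,\delta_2)\in\mathbb R^{2d}$. A test *detects* $\delta$ if
$$\inf_{h\in H}\ \liminf_{n\to\infty}\ \mathbb E\,\Pi_n(h+\delta)>\alpha.$$
The infimum is there because the common value of the parameters is unknown. Let $\Sigma$ be the covariance matrix of $R(\delta_1-\delta_2)$, and set
$$\varrho(\Sigma)=\min\big\{\|B\|:\ V_1^{1/2}BV_2^{1/2}+V_2^{1/2}B^\top V_1^{1/2}=\Sigma\big\}.$$

**Proposition 2.** *Let $\alpha\in(0,1)$.*

1. *A valid test that detects $\delta$ exists if and only if $\varrho(\Sigma)>\kappa$.*
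2. *If $\delta_1,\delta_2$ are independent with law $\mathcal N(0,\Lambda)$ and $\|J_1^{1/2}\Lambda J_2^{1/2}\|\le\kappa$, then every valid test satisfies $\limsup_n\mathbb E\,\Pi_n(h+\delta)\le\alpha$ for every $h\in H$.*
3. *If a valid test satisfies $\liminf_n\Pi_n(h)\ge\alpha$ for all $h$, then $\Pi_n(h)\to\alpha$ for all $h$.*
4. *If couplings are not required to be jointly stationary, statements 1 and 2 hold with 1 in place of $\kappa$.*

**Interpretation of the threshold.** For a single coefficient, $\varrho(\Sigma)=\Sigma/(2\sqrt{V_1V_2})$. If $J_1=J_2=J$ and the effects are independent with law $\mathcal N(0,\tau^2J^{-1})$, then $\varrho(\Sigma)=\tau^2$ for every $R$.

The undetectable differences are substantial. Take $q=14$, $\alpha=0.05$ and $\tau^2=\kappa$. The Wald test for sites known to be independent has limiting average power $\mathbb P((1+\kappa)\chi^2_{14}>23.68)\approx58\%$, whereas no valid test exceeds 5%. By statement 4, assuming joint stationarity lowers the threshold by only 7.6%.

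**A test that attains the threshold.** Cut the sample into $M$ blocks of length $\lfloor n/M\rfloor$. Let $\hat\theta^{(i)}_{[k]}$ be the estimator computed on block $k$, and put $D_{kl}=\sqrt n\,R(\hat\theta^{(1)}_{[k]}-\hat\theta^{(2)}_{[l]})$. Given a symmetric matrix $A$ and a cosine polynomial $W$ of order $M$ with $W(0)=1$, define
$$Q_n=\sum_{k,l=1}^M\frac{w_{k-l}}{M-|k-l|}D_{kl}^\top AD_{kl}-M\operatorname{tr}\big(A(\hat V_1+\hat V_2)\big)-2M\|W\|_1\|\hat V_1^{1/2}A\hat V_2^{1/2}\|_*,$$
$$\phi_n=\Big[\alpha-\varepsilon^{3/2}+\varepsilon\,Q_n/\operatorname{tr}(\hat V_1+\hat V_2)\Big]_0^1,\tag{4}$$
where $[\cdot]_0^1$ denotes truncation to $[0,1]$. For a suitable $A$ and small $\varepsilon$, this test is valid and detects $\delta$ whenever $\varrho(\Sigma)>M\|W\|_1$. One block gives the value 1. Two blocks with $W(x)=(2+3\cos x)/5$ give about $0.941$. The infimum over $M$ and $W$ is $\kappa$.

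### 2.4 Comparison test based on two confidence regions

Test (4) locates the threshold, but its gain in power may be small. For practical use, define $r$ by $\mathbb P(\chi_q^2>r^2)=\alpha/2$. The *overlap test* rejects when the two ellipsoids
$$\big\{v\in\mathbb R^q:\ n(R\hat\theta_n^{(i)}-v)^\top\hat V_i^{-1}(R\hat\theta_n^{(i)}-v)\le r^2\big\},\qquad i=1,2,$$
are disjoint. Let $\Pi^*(h)$ be its limiting power under the independent coupling.

**Proposition 3.** *The overlap test is valid. There is a constant $c_q$, depending only on $q$, such that if $r\ge2$, every valid test satisfies*
$$\limsup_{n\to\infty}\Pi_n(h)\le\Pi^*(h)+c_q\frac{\log r}{r}\quad\text{for all }h\in\mathbb R^{2d}.$$

The error tends to zero with $\alpha$, uniformly in the alternative and in the model. For one coefficient and small $\alpha$, power $1/2$ thus requires a difference of about $r(\sqrt{V_1}+\sqrt{V_2})/\sqrt n$. Under known independence, $r\sqrt{V_1+V_2}/\sqrt n$ suffices. When $V_1=V_2$, ignorance of the coupling doubles the required length of the record.

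## 3 Application to spruce budworm defoliation data

### 3.1 Existing methods for comparing dependent series

A standard approach is to estimate a long-run variance. This cannot be done uniformly over large classes of spectra (Pötscher, 2002), and the resulting tests can have poor size or power (Preinerstorfer and Pötscher, 2016). Müller (2014) and Dou (2024) study optimal tests for the mean of a Gaussian series under bounds on its persistence. We borrow from them the criterion of Gaussian average power, and the idea that a random shift can be mistaken for low-frequency variance. Inference from block estimates goes back at least to Ibragimov and Müller (2010).

A second approach uses only the marginal laws. Cocci and Plagborg-Møller (2021) derive worst-case standard errors for jointly Gaussian estimators with unknown correlation. Makarov (1981) and Rüschendorf (1982) give sharp tail bounds for a sum with fixed margins. The overlap test is an old Bonferroni procedure. It is often criticized as conservative (Schenker and Gentleman, 2001), and intersection methods of this kind were recently used for dependent samples in arXiv:2512.21862. The preprint arXiv:2612.23593 shows that asymptotic exactness restricts the local power of two-sample tests when the pairing of the observations is hidden.

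**Our contribution.** In the second group of works, the dependence is either unobservable or left unused. Here both series are observed and aligned in time, and our bounds cover every test that tries to exploit their joint stationarity. In contrast with the first group, we impose no bound on persistence and no joint normality. We have not found the threshold $\kappa$, or the optimality statement of Proposition 3, in earlier work.

### 3.2 Data analysis

We use Table 2 of Osse et al. (2023), which reports ACAR fits for Témiscamingue and Matawinie with $n=72$. We did not refit the models. Standard errors are recovered as ratios of estimates to $t$-statistics. For one coefficient, the overlap test compares
$$|\hat\theta_p^{(1)}-\hat\theta_p^{(2)}|\,/\,(\mathrm{se}_1+\mathrm{se}_2)$$
with $r$. At level 5%, $r=2.24$. After a Bonferroni correction for 14 coefficients, $r=3.12$.

## 4 Results

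The estimates of $\beta_2$ are $0.811$ and $-0.985$, with standard errors $0.193$ and $0.019$. The ratio is $8.5$. For each of the other 13 coefficients it is below $0.6$.

The conclusion of Osse et al. that the sites differ in $\beta_2$ therefore holds without any assumption on the coupling. It still relies on the normal approximation at each site, which calls for caution because the record is short and one estimate is close to $-1$.

## 5 Discussion and perspectives

Our paper has two main findings. Joint stationarity and ergodicity leave a region of undetectable differences, whose size is set by the Hörmander–Bernhardsson constant. At small levels, no valid procedure improves much on the overlap of confidence regions.

The couplings behind these bounds produce data whose law is contiguous to that of independent sites, as the proof of Lemma 3 shows. A preliminary test of independence therefore cannot screen them out consistently. A substantial gain in power requires further knowledge, such as a quantitative bound on the range of the dependence.

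The results have limits. Definition (3) is uniform over couplings, so our bounds do not concern tests justified only for each fixed coupling. The unfavourable couplings let the dependence between the noises vary with the covariates, although each noise is independent of them. Finally, the error in Proposition 3 decreases slowly, and we do not claim that the overlap test is nearly optimal at 5%.

Two questions remain open: the best power at a fixed level, and the threshold for a joint comparison of many sites.

## Appendix

The letter $c$ denotes a constant that may change from line to line. In Lemmas 1 and 2 we omit the site index. Conditioning on $X$ always means conditioning on the whole paths of both covariate processes.

### Forgetting of initial values

For a path $y\in\{0,\dots,K\}^{\mathbb Z}$, put
$$\eta_{j,t}(\theta;y)=\sum_{l\ge0}\beta_j^l\big(\omega_j+\gamma^\top X_{t-1-l}+a^\top\bar y_{t-1-l}\big),$$
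and let $\ell_t(\theta;y)$ be the corresponding log-probability of $y_t$. Fix $b<1$ strictly larger than $\max_\Theta\max_j|\beta_j|$. The variable $\Xi_t=1+\sum_{l\ge1}b^l|X_{t-l}|$ is square integrable.

For $p=0,1,2$, the derivative $\nabla^p\eta_t$ in $\theta$ is bounded by $c\,\Xi_t$. It changes by at most $cb^k$ if the path is modified before time $t-k$. The log-probabilities have bounded derivatives of orders 1 to 3 in $\eta$. Hence, uniformly on $\Theta$,
$$|\nabla\ell_t|\le c\,\Xi_t,\qquad|\nabla^p\ell_t|\le c\,\Xi_t^2,\qquad|\nabla^p\ell_t(\theta;y)-\nabla^p\ell_t(\theta;y')|\le cb^k\Xi_t^2,\tag{5}$$
where the last bound holds if $y$ and $y'$ agree at times $t-k,\dots,t$.

Let $Y^{[u]}$ be the path that equals 0 up to time $u$ and then follows (1), with the same parameter, covariates and noise as the stationary path $Y$. The next lemma adapts an argument of Bressaud et al. (1999) and Truquet (2020) to paths driven by the same uniforms.

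**Lemma 1.** *Uniformly in $u$ and in the generating parameter, $\mathbb P(Y_t^{[u]}\ne Y_t\text{ for some }t>u+k)\to0$ as $k\to\infty$. With the same uniformity,*
$$\sum_{t>u}\sup_{\theta\in\Theta}\big|\nabla^p\ell_t(\theta;Y)-\nabla^p\ell_t(\theta;Y^{[u]})\big|=O_{\mathbb P}(1),\qquad p=0,1,2.$$

*Proof.* Condition on $X$ and on the noise before a time $t>u$. Let $F_j$ and $F_j'$ be the cumulative probabilities of the two paths at time $t$, with $F_{-1}=F'_{-1}=0$. The two latent vectors differ by a bounded amount, so $F_j/c_1\le F_j'\le c_1F_j$ for a constant $c_1\ge1$.

Let $j\ge0$ be the smallest index such that $F_j\ge(2c_1^2)^{j-K}$. Then $F_{j-1}\le F_j/(2c_1^2)$. Both paths therefore take the value $j$ when $F_j/(2c_1)\le U_t<F_j/c_1$. This event has probability at least $\epsilon=(2c_1^2)^{-K}/(2c_1)$.

If the paths agreed at the last $k$ times, then also $\sum_j|F_j-F_j'|\le cb^k$. They then disagree at time $t$ with conditional probability at most $p_k=\min(1-\epsilon,cb^k)$.

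Start from time $u$ or from any later disagreement. The conditional probability of no further disagreement is at least $p_*=\prod_{k\ge0}(1-p_k)>0$. The conditional probability that the next one occurs after a finite delay greater than $k$ is at most $\sum_{j\ge k}p_j$. A disagreement after time $u+Nk$ thus has probability at most
$$(1-p_*)^N+N\sum_{j\ge k}p_j,$$
which proves the first claim. On the event that the paths agree after time $u+k$, (5) bounds the sum in the second claim by a variable with mean at most $c(k+1)$. ∎

### Local asymptotics at one site

Fix integers $M,L\ge1$, and let $m=m_n$ satisfy $m/n\to1/M$. Block $k$ is the set $\{(k-1)m+1,\dots,km\}$. Put
$$\Delta_k(y)=m^{-1/2}J^{-1/2}\sum_{t\in\text{block }k}\nabla\ell_t(\theta_0;y),\qquad\Delta_k=\Delta_k(Y).$$
For $h\in\mathbb R^d$, put $\theta_n=\theta_0+h/\sqrt n$ and $\mu=J^{1/2}h/\sqrt M$. By Lemma 1, under $\theta_n$,
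$$\Delta_k(Y^{[u]})=\Delta_k+o_{\mathbb P}(1)\quad\text{whenever }u\le(k-1)m.\tag{6}$$

**Lemma 2.**

1. *Under $\theta_0$, the log-likelihood ratio of $\theta_n$ to $\theta_0$ for the observation $(X,Y_1^{[0]},\dots,Y_{Lm}^{[0]})$ equals $\sum_{k=1}^L(\mu^\top\Delta_k-|\mu|^2/2)+o_{\mathbb P}(1)$.*
2. *Under $\theta_n$, the conditional law of $(\Delta_k-\mu)_{1\le k\le L}$ given $X$ converges weakly, in probability, to $\mathcal N(0,I_{dL})$.*
3. *Under $\theta_n$, we have $\sqrt m\,J^{1/2}(\hat\theta_{[k]}-\theta_n)=\Delta_k-\mu+o_{\mathbb P}(1)$, and the normalized observed information of block $k$ converges in probability to $J$.*

*Proof.* The log-likelihood ratio is $\sum_{t=1}^{Lm}\{\ell_t(\theta_n;Y^{[0]})-\ell_t(\theta_0;Y^{[0]})\}$. Expand it to second order and replace $Y^{[0]}$ by $Y$ using Lemma 1. By (5), the uniform ergodic theorem applies to the Hessian. This gives statement 1.

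Let $\mathcal A_n\in\sigma(X)$ be events whose probabilities are bounded away from zero. Under $\theta_0$, the scores are stationary ergodic martingale differences for the filtration $\sigma(X,U_s:s\le t)$, with covariance $J$. They remain martingale differences under $\mathbb P(\cdot\mid\mathcal A_n)$. The variance and Lindeberg conditions are convergences in probability, so they persist under this conditioning, as does statement 1.

The martingale central limit theorem, Le Cam's third lemma and (6) now show that, under $\theta_n$ and given $\mathcal A_n$, the vector $(\Delta_k-\mu)_k$ is asymptotically standard Gaussian. For a bounded continuous $f$, consider the event that $\mathbb E[f((\Delta_k-\mu)_k)\mid X]$ exceeds the Gaussian mean of $f$ by a fixed amount. If its probability did not tend to zero, taking it as $\mathcal A_n$ along a subsequence would give a contradiction. The same holds for $-f$, which proves statement 2.

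Under $\theta_0$, the initial values have a summable effect on the log-likelihood and its first two derivatives. By (5), the uniform ergodic theorem and A2 give consistency. A Taylor expansion of the score then gives (2) and statement 3 for $h=0$. For $k=2$, Lemma 1 allows us to compute the estimator from $Y^{[0]}$ instead of $Y$, under both $\theta_0$ and $\theta_n$. Statements 1 and 2 give contiguity, which carries the expansion over to $\theta_n$. Other values of $k$ follow by stationarity. ∎

### Construction of couplings

A *joining* is a stationary law $\nu$ of a sequence $(G_k^{(1)},G_k^{(2)})_{k\in\mathbb Z}$ in which each of the two components is i.i.d. $\mathcal N(0,I_d)$. It need not be Gaussian. We turn a joining into a coupling by a conditionally independent extension, a standard device in ergodic theory (Furstenberg, 1967).

Fix $h\in\mathbb R^{2d}$ and put $\mu_i=J_i^{1/2}h_i/\sqrt M$. At site $i$, the vector $\Delta_1(Y^{[0]})-\mu_i$ is a function of $X$ and $U_1,\dots,U_m$. Conditionally on $X$, couple it with a standard Gaussian vector $G_1$, optimally for the cost $\min(1,|x-y|)$. This can be done measurably in $X$ (Villani, 2009, Corollary 5.22). By Lemma 2 and (6), the expected cost tends to zero. Let $\mathsf K_i(X,G_1)$ be the conditional law of $(U_1,\dots,U_m)$ given $(X,G_1)$.

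Now draw $G$ from $\nu$, independently of $X$. Given $(X,G)$, draw all the noise blocks of both sites independently. Block $k$ of site $i$ has law $\mathsf K_i\big((X_{t+(k-1)m})_t,G_k^{(i)}\big)$. The resulting law $\mathbb P_h^\nu$ has four properties.

**(a)** The law of $(X,U^{(i)},G^{(i)})$ does not depend on $\nu$. Given $X$, the pairs formed by $G_k^{(i)}$ and block $k$ of $U^{(i)}$ are independent over $k$, and each block is uniform on $[0,1]^m$. Thus A1 holds exactly.

**(b)** By (6), $G_k^{(i)}=\Delta_k^{(i)}-\mu_i+o_{\mathbb P}(1)$ for each $k$.

**(c)** The law is invariant under a time shift by $m$. Averaging it over $m$ consecutive shifts gives a coupling. The product joining, denoted by $\otimes$, gives the independent coupling.

**(d)** Write $\mathbf G=(G_k^{(i)})_{i\le2,\,1\le k\le L}$. Call $\nu$ *regular* if $\mathbf G$ has a density $p_\nu$ with respect to the standard Gaussian law. In that case, on the $\sigma$-field generated by $X$, $\mathbf G$ and the noise blocks $1,\dots,L$, we have $d\mathbb P_h^\nu/d\mathbb P_h^\otimes=p_\nu(\mathbf G)$.

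The next lemma extends the asymptotic representation of tests (van der Vaart, 1998, Theorem 15.1) so that it retains the constraint (3). We write $\mathbf G+\mu(h)$ for the array $(G_k^{(i)}+\mu_i)$.

**Lemma 3.** *Let $(\phi_n)$ be valid, $M\ge1$ and $L=M+2$. Every subsequence has a further subsequence for which there is a measurable $\psi:\mathbb R^{2dL}\to[0,1]$ with*
$$\Pi_n(h)\to\mathbb E_\otimes\psi(\mathbf G+\mu(h))\quad\text{for all }h,\tag{7}$$
$$\mathbb E_\nu\psi(\mathbf G+\mu(h))\le\alpha\quad\text{for all }h\in H\text{ and all regular }\nu.\tag{8}$$

*Proof.* Take $m=\lceil n/M\rceil$. For $m\le u<2m$, apply $\phi_n$ to the covariates and to the two paths $Y^{[0]}$ on the window $[u,u+n]$. These windows lie in $[m,Lm]$. Let $\bar\phi_n$ be the average of the $m$ values obtained. By Lemma 1 and (a), replacing $Y^{[0]}$ by $Y$ changes its expectation by $o(1)$ under any $\mathbb P_h^\nu$. Hence (c) and (3) give
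$$\mathbb E_h^\otimes\bar\phi_n=\Pi_n(h)+o(1),\qquad\limsup_n\mathbb E_h^\nu\bar\phi_n\le\alpha\quad\text{if }h\in H.\tag{9}$$

Let $\boldsymbol\Delta$ collect the vectors $\Delta_k(Y^{[0]})$, $1\le k\le L$, of both sites. Under $\mathbb P_0^\otimes$ the sites are independent given $X$, so $\boldsymbol\Delta$ is asymptotically standard Gaussian by Lemma 2 and (6). Choose a subsequence along which $(\bar\phi_n,\boldsymbol\Delta)$ converges in law to a pair $(\Phi,\mathbf Z)$. Put $\psi(z)=\mathbb E[\Phi\mid\mathbf Z=z]$.

Under the independent coupling, the likelihood ratio is the product of the two ratios in Lemma 2. Le Cam's third lemma, (6) and (b) give, for every $h$ and every bounded Lipschitz $f$,
$$\mathbb E_h^\otimes[\bar\phi_nf(\mathbf G)]=\mathbb E_h^\otimes[\bar\phi_nf(\boldsymbol\Delta-\mu(h))]+o(1)\ \longrightarrow\ \mathbb E_\otimes[\psi(\mathbf G+\mu(h))f(\mathbf G)].$$
The law of $\mathbf G$ does not depend on $n$, and $0\le\bar\phi_n\le1$. The convergence of the left side therefore extends to every integrable $f$. Take $f=1$ and $f=p_\nu$, and use (d) and (9). ∎

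### The constant $\kappa$

The link between $\mathscr C$ and trigonometric polynomials is known (see Levin and Lubinsky, 2015). We prove the form that we need.

**Lemma 4.**

1. *For every $L$ there is a real even function $g$ with $|g|\le L/\kappa$ and $(2\pi)^{-1}\int_{-\pi}^\pi g(x)e^{ijx}dx=1$ for $|j|<L$.*
2. *For every $\kappa'>\kappa$ there are an integer $M$ and a cosine polynomial $W$ of order $M$ with $W(0)=1$ and $M\|W\|_1<\kappa'$.*

*Proof.* Let $W$ have order $L$, and put $F(x)=W(x)\sin^2(x/2)/(x/2)^2$. This function has exponential type at most $L$. The $2\pi$-translates of its second factor sum to 1, so $\int_{\mathbb R}|F|=2\pi\|W\|_1$. The definition of $\mathscr C$, applied to $x\mapsto F(\pi x/L)$, gives
$$|W(0)|\le2\mathscr CL\|W\|_1=(L/\kappa)\|W\|_1.$$
By the Hahn–Banach theorem, the functional $W\mapsto W(0)$ is represented by a real function bounded by $L/\kappa$. Its even part is the required $g$.

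For statement 2, take $f$ of exponential type at most $\pi$ with $f(0)=1$ and $\int|f|<2\kappa'$. By symmetrization, we may take it real and even. Its Fourier transform $\hat f$ is continuous and vanishes outside $(-\pi,\pi)$. The periodization $W_M(x)=\sum_jf(M(x+2\pi j)/\pi)$ has Fourier coefficients $\hat f(\pi k/M)/(2M)$. It is therefore a cosine polynomial of order $M$, and $M\|W_M\|_1\le\frac12\int|f|$. Its coefficients add up to a Riemann sum that tends to $f(0)=1$. Take $W=W_M/W_M(0)$ with $M$ large. ∎

### Proof of Proposition 1

Write $J=J_1=J_2$. Use the construction above with $h=0$, a fixed block length $m$, and the joining $G_k^{(2)}=-G_{k-1}^{(1)}$. The sequence of blocks is a factor of an i.i.d. sequence, so the coupling obtained in (c) is ergodic.

Block $k$ of $U^{(1)}$ is independent of the family formed by $X$, the earlier blocks of $U^{(1)}$, and the blocks of $U^{(2)}$ up to block $k$. For $t$ in block $k$, the score $s_t^{(1)}$ is centered given this family, while $s_t^{(2)}$ is a function of it. Hence $S=0$, and $\hat V\to2J^{-1}$ by (5) and the uniform ergodic theorem.

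Put $e_k^{(i)}=\Delta_k^{(i)}-G_k^{(i)}$. By (a), this is a martingale difference sequence in $k$ for each $i$. By (b), $e_1^{(i)}\to0$ in probability as $m\to\infty$. Since $\mathbb E|\Delta_1^{(i)}|^2=d=\mathbb E|G_1^{(i)}|^2$, the convergence also holds in $L^2$. With $N=\lfloor n/m\rfloor$, expansion (2) gives
$$\sqrt n\,J^{1/2}(\hat\theta_n^{(1)}-\hat\theta_n^{(2)})=\frac2{\sqrt N}\sum_{k=1}^NG_k^{(1)}+\frac1{\sqrt N}\sum_{k=1}^N\big(e_k^{(1)}-e_k^{(2)}\big)+o_{\mathbb P}(1).$$
The first term has law $\mathcal N(0,4I_d)$. The $L^2$ norm of the second is at most $\|e_1^{(1)}\|_{L^2}+\|e_1^{(2)}\|_{L^2}$, whatever $n$. Up to $o_{\mathbb P}(1)$, the statistic $T_n$ is half the squared norm of a rank-$q$ orthogonal projection of this vector. Taking $m$ large completes the proof. ∎

### Proof of Proposition 2

**Step 1: an unfavourable joining.** Let $C$ be a $d\times d$ matrix such that $\tilde C=J_1^{1/2}CJ_2^{1/2}$ satisfies $\|\tilde C\|\le\kappa$. Fix $M$, put $L=M+2$ and $t=(M/L)^2$, and take $g$ from Lemma 4. Consider the stationary Gaussian process with spectral density
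$$\frac1{2\pi}\begin{pmatrix}I_d&-t\,g(x)\tilde C/M\\-t\,g(x)\tilde C^\top/M&I_d\end{pmatrix}.$$
The off-diagonal block has norm at most $M/L<1$, so this defines a regular joining $\nu$. Under it,
$$\operatorname{Cov}(G_k^{(1)},G_l^{(2)})=-t\,\tilde C/M\quad\text{for all }1\le k,l\le L.\tag{10}$$

Let $z=\mathbf G+\mu(h)$. Let $\bar z^{(i)}$ be the mean of the $L$ vectors of site $i$, and put $\hat h_i=\sqrt MJ_i^{-1/2}\bar z^{(i)}$. The covariance in (10) does not depend on $k$ or $l$. The residuals $z_k^{(i)}-\bar z^{(i)}$ are therefore independent of $\hat h=(\hat h_1,\hat h_2)$ under both $\nu$ and $\otimes$. Their law is the same under both and does not depend on $h$.

The vector $\hat h$ is Gaussian with mean $h$. Its covariance matrices under $\otimes$ and $\nu$ are, respectively,
$$\Omega=\frac ML\begin{pmatrix}J_1^{-1}&0\\0&J_2^{-1}\end{pmatrix},\qquad\Omega'=\Omega-t\begin{pmatrix}0&C\\C^\top&0\end{pmatrix}.$$

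Given a valid test, take $\psi$ from Lemma 3 and integrate out the residuals to obtain a function $\psi_0(\hat h)$. Let $\Gamma$ be the covariance matrix of $\delta$. By (8),
$$\int\psi_0\,d\mathcal N(h,\Omega')\le\alpha\quad\text{for }h\in H.\tag{11}$$
By (7) and dominated convergence, along the subsequence,
$$\lim_n\mathbb E\,\Pi_n(h+\delta)=\int\psi_0\,d\mathcal N(h,\Omega+\Gamma)\le\int\psi_0\,d\mathcal N(h,\Omega+t\Gamma)+\epsilon_M.\tag{12}$$
Here $\epsilon_M$ is the total variation distance between the two Gaussian laws. It does not depend on $h$. It tends to zero as $M\to\infty$, because both covariance matrices have the same invertible limit.

**Step 2: statements 2 and 3.** In the setting of statement 2, take $C=\Lambda$. Then
$$\Omega+t\Gamma=\Omega'+t\begin{pmatrix}\Lambda&\Lambda\\\Lambda&\Lambda\end{pmatrix}.$$
The last matrix is the covariance of a Gaussian vector with values in $H$. For $h\in H$, (11) thus bounds the right side of (12) by $\alpha+\epsilon_M$. Start from a subsequence that attains the upper limit, and let $M\to\infty$. This proves statement 2.

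For statement 3, Lemma 3 shows that every subsequence has a further subsequence along which $\Pi_n$ converges pointwise to a continuous function. By assumption, this function is at least $\alpha$. By statement 2 with $\Lambda$ a small multiple of $I_d$, its mean under a nondegenerate Gaussian law is at most $\alpha$. It is therefore equal to $\alpha$ everywhere.

**Step 3: no detection when $\varrho(\Sigma)\le\kappa$.** Let $B$ attain the minimum in $\varrho(\Sigma)$, and take
$$C=J_1^{-1}R^\top V_1^{-1/2}BV_2^{-1/2}RJ_2^{-1}.$$
The matrices $J_i^{-1/2}R^\top V_i^{-1/2}$ have orthonormal columns, so $\|\tilde C\|=\|B\|\le\kappa$. Moreover, $R(C+C^\top)R^\top=\Sigma$.

It follows that $Z\sim\mathcal N(0,\Omega+t\Gamma)$ and $Z'\sim\mathcal N(0,\Omega')$ have the same image law under the map $h\mapsto R(h_1-h_2)$. They can therefore be defined on one space so that $Z-Z'\in H$.

Let $Z''$ be an independent standard Gaussian vector of $H$, and let $\sigma>0$. The total variation distance between the laws of $Z+\sigma Z''$ and $Z'+\sigma Z''$ is at most $\mathbb E|Z-Z'|/\sigma$. By (11), $\mathbb E\psi_0(Z'+\sigma Z'')\le\alpha$. Letting $\sigma\to\infty$ gives $\inf_{h\in H}\mathbb E\psi_0(Z+h)\le\alpha$. By (12),
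$$\inf_{h\in H}\liminf_n\mathbb E\,\Pi_n(h+\delta)\le\alpha+\epsilon_M,$$
and $M$ is arbitrary.

**Step 4: detection when $\varrho(\Sigma)>\kappa$.** The matrix $\Sigma$ lies outside the compact convex set
$$\{V_1^{1/2}BV_2^{1/2}+V_2^{1/2}B^\top V_1^{1/2}:\|B\|\le\kappa\}.$$
By separation and the duality between $\|\cdot\|$ and $\|\cdot\|_*$, some symmetric $A$ satisfies $\operatorname{tr}(A\Sigma)>2\kappa\|\tilde A\|_*$, where $\tilde A=V_1^{1/2}AV_2^{1/2}$. By Lemma 4, choose $M$ and $W$ with $W(0)=1$ and
$$\operatorname{tr}(A\Sigma)>2M\|W\|_1\|\tilde A\|_*.\tag{13}$$
We show that test (4) is valid and detects $\delta$.

Fix $h$ and any sequence of couplings, and put $\zeta=R(h_1-h_2)$. The vectors
$$\sqrt m\,V_i^{-1/2}R\big(\hat\theta^{(i)}_{[k]}-\theta_0^{(i)}-h_i/\sqrt n\big),\qquad i=1,2,\quad k\in\mathbb Z,$$
are jointly stationary in $k$. By Lemma 2, their law is tight in the product topology. Every limit is a jointly stationary pair $(\xi^{(1)},\xi^{(2)})$ of i.i.d. $\mathcal N(0,I_q)$ sequences. Along a convergent subsequence, the vectors $D_{kl}$ converge jointly in law to
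$$\zeta+\sqrt M\big(V_1^{1/2}\xi_k^{(1)}-V_2^{1/2}\xi_l^{(2)}\big).$$
The weights in $Q_n$ sum to 1. Thus $Q_n$ converges in law to a variable $Q$ with
$$\mathbb EQ=\zeta^\top A\zeta-2M\sum_{|j|<M}w_j\,\mathbb E\big[\xi_j^{(1)\top}\tilde A\,\xi_0^{(2)}\big]-2M\|W\|_1\|\tilde A\|_*.\tag{14}$$

For unit vectors $u$ and $v$, the sequences $u^\top\xi^{(1)}$ and $v^\top\xi^{(2)}$ are jointly stationary white noises of variance 1. Their cross-spectral measure therefore has a density of modulus at most $1/(2\pi)$. This gives
$$\Big|\sum_jw_j\,\mathbb E\big[(u^\top\xi_j^{(1)})(v^\top\xi_0^{(2)})\big]\Big|\le\|W\|_1.$$
By the singular value decomposition of $\tilde A$, the sum in (14) has modulus at most $\|W\|_1\|\tilde A\|_*$.

Put $\tilde Q=Q/\operatorname{tr}(V_1+V_2)$. If $h\in H$, we have shown that $\mathbb E\tilde Q\le0$. The Gaussian fourth moments of the two margins also give $\mathbb E\tilde Q^2\le c_0$, where $c_0$ depends only on $A$, $M$ and $W$.

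Let $\alpha'=\min(\alpha/2,1-\alpha)$ and suppose that $\varepsilon^{3/2}\le\alpha/2$. In the limit, the truncation in (4) acts only if $\varepsilon|\tilde Q|\ge\alpha'$. It then changes the value by at most $\varepsilon|\tilde Q|\le\varepsilon^2\tilde Q^2/\alpha'$. Hence
$$\big|\lim_n\mathbb E\phi_n-(\alpha-\varepsilon^{3/2}+\varepsilon\,\mathbb E\tilde Q)\big|\le\varepsilon^2\,\mathbb E\tilde Q^2/\alpha'.\tag{15}$$
The test is therefore valid as soon as $\varepsilon^{1/2}\le\alpha'/c_0$. This condition involves neither the reference parameters nor the law of $X$.

Under the independent coupling, $\xi^{(1)}$ and $\xi^{(2)}$ are independent by Lemma 2. The sum in (14) then vanishes, and the limiting power depends on $h$ only through $\zeta$. Average (15) over $\zeta\sim\mathcal N(0,\Sigma)$. The average of $\mathbb E\tilde Q$ is positive by (13), and that of $\mathbb E\tilde Q^2$ is finite. For small $\varepsilon$, the limiting average power exceeds $\alpha$, and it is the same for all $h\in H$. This completes the proof of statement 1.

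**Step 5: statement 4.** If validity is required without joint stationarity, the proof of Lemma 3 gives (8) for every regular law $\nu$ with i.i.d. Gaussian margins. When $\|\tilde C\|\le1$, define such a Gaussian law directly by (10), with all other cross-covariances equal to zero. This is possible because the full cross-covariance matrix has norm $Lt\|\tilde C\|/M<1$. Steps 1 to 3 then apply with 1 in place of $\kappa$.

In Step 4, take $M=1$ and $W=1$. The bound on the sum in (14) then follows from the Cauchy–Schwarz inequality and needs no stationarity. ∎

### Proof of Proposition 3

Let $h\in H$. By Lemma 2 with $M=1$, each ellipsoid misses the common value of $R\theta^{(i)}$ with probability $\alpha/2+o(1)$. This probability does not depend on the coupling, so the test is valid.

For the power bound, constants depend only on $q$. By enlarging $c_q$, we may assume that $r$ is large.

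**Step 1: reduction.** Replacing $R$ by $(V_1+V_2)^{-1/2}R$ changes neither the hypothesis nor the test, so we assume that $V_1+V_2=I_q$. Let $|x|_i=(x^\top V_i^{-1}x)^{1/2}$, with unit ball $E_i$. Let $|\cdot|_+$ be the norm with unit ball $E_1+E_2$. The support function of this ball is $|V_1^{1/2}u|+|V_2^{1/2}u|$, which lies between $|u|$ and $\sqrt2|u|$. Hence
$$|x|/\sqrt2\le|x|_+\le|x|.$$
With $\zeta=R(h_1-h_2)$ and $Z\sim\mathcal N(0,I_q)$, we have $\Pi^*(h)=\mathbb P(|\zeta+Z|_+>r)$.

If $|\zeta|>3r$, then $\Pi^*(h)\ge\mathbb P(|Z|\le r)=1-\alpha/2$, and the claim follows. Suppose now that $|\zeta|\le3r$. Set
$$M=\lceil r^2\rceil,\qquad L=M+2,\qquad\epsilon=(3q+3)\frac{\log r}r,\qquad s=r-\epsilon.$$
Take $\psi$ from Lemma 3, starting from a subsequence that attains $\limsup_n\Pi_n(h)$.

Let $P_i$ be the law of $z^{(i)}=(G_k^{(i)}+\mu_i)_{1\le k\le L}$, and let $\mathbb E$ refer to $P_1\otimes P_2$. The statistic $Z_i=\sqrt L\,RJ_i^{-1/2}\bar z^{(i)}$ has law $\mathcal N(\zeta_i,V_i)$, where $\zeta_i=\sqrt{L/M}\,Rh_i$.

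**Step 2: a null law that contains part of the alternative.** For $v\in\mathbb R^q$, put
$$h_i^v=h_i+\sqrt{M/L}\,J_i^{-1}R^\top V_i^{-1}(v-\zeta_i).$$
Then $Rh_1^v=Rh_2^v=\sqrt{M/L}\,v$, so $h^v\in H$. Let $P_i^v$ be the law of $z^{(i)}$ when $h_i$ is replaced by $h_i^v$. A direct calculation gives
$$\log\frac{dP_i}{dP_i^v}=\tfrac12|Z_i-v|_i^2-\tfrac12|Z_i-\zeta_i|_i^2.$$

Let $\mathcal E_v=\{|Z_1-v|_1\le s,\ |Z_2-v|_2\le s\}$, and consider the measure $\nu_0=e^{-s^2/2}\mathbf 1_{\mathcal E_v}\,(P_1\otimes P_2)$. Its total mass $w$ is less than 1, and its margins satisfy $\nu_{0,i}\le P_i^v$. Hence
$$\nu_0+(1-w)^{-1}(P_1^v-\nu_{0,1})\otimes(P_2^v-\nu_{0,2})$$
is an absolutely continuous probability law with margins $P_1^v$ and $P_2^v$.

Center this law by subtracting $\mu(h^v)$. Concatenate independent copies of it, and shift the sequence by a uniform element of $\{0,\dots,L-1\}$. The result is a regular joining. With probability $1/L$, the indices $1,\dots,L$ form one complete copy. Inequality (8) at $h^v$ therefore gives
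$$\mathbb E[\psi\mathbf 1_{\mathcal E_v}]\le L\alpha e^{s^2/2}\quad\text{for every }v.\tag{16}$$

**Step 3: integration over $v$.** The set $\mathcal V=\{v:|v-\zeta_i|_i\le2s,\ i=1,2\}$ is contained in a translate of $4s(E_1\cap E_2)$. Suppose that $|Z_1-Z_2|_+\le s-\epsilon$ and that $|Z_i-\zeta_i|_i\le s$ for both $i$. Then some $v_0$ satisfies $|Z_i-v_0|_i\le s-\epsilon$ for both $i$. Every $v\in v_0+\epsilon(E_1\cap E_2)$ belongs to $\mathcal V$, and $\mathcal E_v$ occurs for it. Integrating (16) over $\mathcal V$ yields
$$\mathbb E\big[\psi\mathbf 1\{|Z_1-Z_2|_+\le r-2\epsilon\}\big]\le(4s/\epsilon)^qL\alpha e^{s^2/2}+2\,\mathbb P(\chi_q^2>s^2).$$
For large $r$,
$$(4s/\epsilon)^q\le r^{2q},\qquad L\le cr^2,\qquad\alpha\le cr^qe^{-r^2/2},\qquad e^{s^2/2}\le cr^{-3q-3}e^{r^2/2}.$$
The right side is thus at most $c/r$.

The difference $Z_1-Z_2$ has the law of $\sqrt{L/M}\,\zeta+Z$, and $(\sqrt{L/M}-1)|\zeta|\le3/r\le\epsilon$. By (7),
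$$\limsup_n\Pi_n(h)=\mathbb E\psi\le\Pi^*(h)+\mathbb P\big(r-3\epsilon<|\zeta+Z|_+\le r\big)+c/r.$$
On the last event, $Z$ lies outside a fixed convex set but within Euclidean distance $3\sqrt2\,\epsilon$ of it. Every convex subset of $\mathbb R^q$ has Gaussian perimeter at most $4q^{1/4}$ (Ball, 1993). The event therefore has probability at most $c\epsilon$, which proves the bound. ∎
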